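\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Complete Identification\\ in Dynamic Causal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Blondel, Arias and Gavald\`a that causal effects in Dynamic Causal Networks have a sound and complete identification algorithm. The proof needs no hedges, d-separation or do-calculus. For static confounders it rests on one lemma: noisy copies passed along directed paths carry any ambiguity about the ancestors of an outcome to the outcome itself. Dynamic confounders require one further factorization. In that case the algorithm as originally stated is not complete, so we give a counterexample and prove the theorem for a corrected algorithm on the same class of networks. In both cases completeness holds even if the mechanisms are known to be time-invariant.
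\end{abstract}

\section{Introduction}

Causal graphs describe how a system responds when some of its variables are set from outside \cite{pearl}. An effect $P(Y|do(X))$ is \emph{identifiable} when the graph and the observational distribution determine it. On finite graphs the ID algorithm computes every identifiable effect \cite{tp02,sp06,hv06}, and the obstruction to identifiability is a pair of subgraphs called a hedge \cite{sp06}.

A Dynamic Causal Network (DCN) repeats one causal structure at every time step, so its graph is infinite. Blondel, Arias and Gavald\`a \cite{bag} (see also \cite[Chapter 6]{thesis}) proposed the algorithm cDCN-ID, which calls ID on finite windows of time and multiplies the resulting transition matrices. Their main theorem says that it is sound and complete. Their Theorems 5 and 6 treat \emph{static} confounders, which act within a time slice. Their Theorems 7 and 8 treat \emph{dynamic} confounders, which link consecutive slices, assuming a finite dynamic time span. All our references to \cite{bag} are to the arXiv text of October 2016.

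Existing arguments go through hedges. The proof in \cite{bag} derives a series of do-calculus lemmas, sketches a reduction to finite windows, applies the hedge criterion to the infinite graph, and then locates the hedges. Jahn, Karnik and Schulman \cite{jks} observe that hedges can extend into the past of $X$. By cutting and splicing hedges they show that a bounded segment decides identifiability. They need no assumption on the time span, but their bound is exponential, and their mechanisms may change with time.

We work with the models directly. As a running example, take the traffic network of \cite{bag}: the flows on two roads share a hidden cause, they determine the day's delay, and the delay influences the next day's flows. Suppose two models fit the same observations but disagree on what restricting one road today does to tomorrow's traffic. Let the later variables pass along a noisy record of that traffic. The enlarged models still agree observationally, and they now disagree about next week. So a failure in a short window is a failure for the original question, which is what completeness asks.

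The contributions of this paper are:
\begin{itemize}
\item A proof of the static theorem from this one observation (Lemma~\ref{lem:relay} and Theorem~\ref{thm:static}).
\item A counterexample to the dynamic theorem as printed (Proposition~\ref{prop:counter}), and a proof for a corrected algorithm under no additional hypothesis on the network (Theorem~\ref{thm:dynamic}).
\item Completeness among time-invariant models. The hedge criterion does not give this by itself, since it places no constraint across time on the two models it produces.
\end{itemize}

The only outside fact we use is that the subroutine ID meets its specification. Any routine with that specification would do.

\section{Previous Definitions and Results}

\subsection{Causal Models}

Our graphs have directed edges, which form no cycle, and bidirected edges. The subgraph of $H$ induced by $S$ is $H[S]$.

\begin{definition}[Causal model]\label{def:model}
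A \emph{model} on a finite graph $H$ computes each vertex as a function of its parents and of finitely many exogenous variables, which the vertex \emph{reads}. The exogenous variables are independent, and two vertices may read the same one only if a bidirected edge joins them. All ranges are finite, and the \emph{observational law} $P$ of the vertices is strictly positive.
\end{definition}

Positivity is the usual assumption under which ID operates. The intervention $do(X=x)$ replaces the equations of $X$ by constants, and we write $P_x$ for the resulting law. For $Z$ disjoint from $X$ we have $P_x(z)\ge P(x,z)>0$, so all conditional probabilities below are defined.

The effect $P(Z|do(X))$ is \emph{identifiable in $H$} if any two models on $H$ with the same observational law have the same $P_x(Z)$ for every $x$. As usual this is a property of the graph: the ranges are not fixed in advance.

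\subsection{The ID Algorithm}

The specification of ID is as follows \cite{sp06,hv06}. It takes a finite graph $H$ and disjoint vertex sets $X$ and $Z$. If $P(Z|do(X))$ is not identifiable in $H$, it returns FAIL. Otherwise it returns an expression that gives $P_x(Z)$ when evaluated at the observational law of any model on $H$. To run ID for a conditional $P_x(Z|Z')$ means to run it for $P_x(Z,Z')$ and divide by the marginal of $Z'$.

\section{Dynamic Causal Networks and the Relay Lemma}

We use the time-slice form of a DCN that the algorithms of \cite{bag} take as input.

\begin{definition}[Dynamic Causal Network]\label{def:dcn}
A DCN is a graph $G$ made of copies $V_t$, $t\in\mathbb Z$, of a finite set $V$, and invariant under time shifts. A directed edge stays in a slice or points to the next one. A bidirected edge stays in a slice (a \emph{static confounder}) or joins consecutive slices (a \emph{dynamic confounder}).

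A model on $G$ is a process obeying equations as in Definition~\ref{def:model}, with positive finite marginals, whose noise is fresh: for each $t$, the exogenous variables first read after time $t$ are jointly independent of the slices up to $t$ and everything those slices read. The model is \emph{time-invariant} if its equations and its law are invariant under time shifts.
\end{definition}

Fix $X\subseteq V_{t_x}$ and $Y\subseteq V_{t_y}$ with $t_x<t_y$. An intervention on $X$ keeps the earlier slices and recomputes the rest. Identifiability is defined as before. An algorithm is \emph{sound} if every distribution it returns is correct, and \emph{complete} if it never fails on an identifiable effect.

Let $D$ consist of $Y$ and all vertices with a directed path to $Y$ that contains no vertex of $X$, and put $D_t=D\cap V_t$. Every parent of a vertex of $D$ lies in $D\cup X$. For $t>t_x$, the set $D_t$ is the set $V_t\cap An(Y)$ of \cite{bag}.

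We write distributions as column vectors and conditionals as matrices. For any $s<t_x<r\le t_y$, put $A=P_x(D_r|V_s)$ and $M_t=P_x(D_t|D_{t-1})$. Since $P_x(V_s)=P(V_s)$, the law of total probability gives
\begin{equation}\label{eq:chain}
P_x(Y)=\sum_{D_{t_y}\setminus Y} M_{t_y}\cdots M_{r+1}\,A\,P(V_s).
\end{equation}
No Markov property is involved. In the same way $P(V_s)=T^{s-t_0}P(V_{t_0})$ for $t_0\le s$, where $T=P(V_{t+1}|V_t)$. If $T$ depends on $t$, its powers are to be read as the corresponding products.

The following lemma is the heart of the proof. The idea of passing non-identifiability to a child through an injective stochastic matrix comes from the downward extension lemma of Shpitser and Pearl \cite{sp08}. For finite graphs, the reduction from $Y$ to $D$ is part of the completeness theorem of Huang and Valtorta \cite{hv08}.

\begin{lemma}[Relay]\label{lem:relay}
Let $H$ be a finite induced subgraph of $G$ that contains $X$ and a set $Z\subseteq D$. If $P(Y|do(X))$ is identifiable among the time-invariant models on $G$, then $P(Z|do(X))$ is identifiable in $H$.
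\end{lemma}

\begin{proof}
Suppose two models on $H$ have the same observational law and different $P_x(Z)$. We extend both to $G$ in the same way. For each $z\in Z$ choose a directed path from $z$ to $Y$ avoiding $X$, of length $\ell_z\ge0$. Give each vertex after $z$ on this path a new coordinate with the range of $z$. With probability $1/2$ it copies the preceding coordinate on the path (at the first step, the original value of $z$), and otherwise it is uniform. Different paths use separate coordinates, and each new coordinate has its own noise. The value of a vertex is now the tuple of its coordinates, old and new. This tuple is empty for all but finitely many vertices.

Given the old coordinates, the new ones have a positive law that is the same in both models. So the observational laws are equal and positive. As $X$ has no new coordinates, $do(X=x)$ does not disturb the copying. The last coordinates of the paths, which are part of $Y$, then have law
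\[
\Bigl(\bigotimes_{z\in Z}N_z^{\ell_z}\Bigr)P_x(Z),\qquad N_z=\tfrac12(I+J_z),
\]
where $J_z$ is the stochastic matrix with all entries equal. Since $J_z^2=J_z$, the matrix $N_z$ has inverse $2I-J_z$. Hence the two models have different $P_x(Y)$.

To make each model time-invariant, run independent copies of all its time shifts side by side, each vertex holding its coordinates from every copy. Each vertex still has finitely many coordinates, and the two observational laws are still equal and positive. Set $X$ to $x$ in the unshifted copy and to any fixed values in the others. The copies do not interact, so the unshifted coordinates of $Y$ still distinguish the two models.
\end{proof}

\section{Complete DCN Identifiability}

\subsection{DCNs with Static Confounders}

Figure~\ref{fig:static} shows the algorithm of \cite{bag}, with two details made explicit. We sum out $D_{t_y}\setminus Y$ at the end. We also name the law at which the output of ID is evaluated, which \cite{bag} leaves open and which must come from a model on the window.

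\begin{figure}[H]
\hrule\medskip
Function \textbf{cDCN-ID}, static confounders

INPUT: $G$, $X$, $Y$, the matrix $T$, and $P(V_{t_0})$ for some $t_0<t_x$

OUTPUT: $P(Y|do(X))$ or FAIL
\begin{enumerate}
\item let $G'=G[V_{t_x-2}\cup\dots\cup V_{t_x+1}]$, with the law that starts uniformly and evolves by $T$;
\item run ID on $G'$ for $A=P_x(D_{t_x+1}|V_{t_x-1})$, and return FAIL if it fails;
\item for $t_x+2\le t\le t_y$, obtain $M_t$ as the marginal $P(D_t|D_{t-1})$ of $T$;
\item return $\sum_{D_{t_y}\setminus Y}M_{t_y}\cdots M_{t_x+2}\,A\,T^{t_x-1-t_0}P(V_{t_0})$.
\end{enumerate}
\hrule
\caption{The algorithm for static confounders.}\label{fig:static}
\end{figure}

\begin{theorem}[Soundness and completeness]\label{thm:static}
For DCNs whose confounders are all static, the algorithm of Figure~\ref{fig:static} is sound and complete. When it fails, the effect is not identifiable even among time-invariant models.
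\end{theorem}

\begin{proof}
Take $t_x=0$. Each slice reads its own exogenous variables, which are independent of the past.

\emph{Soundness.} Restarting the network from a uniform slice $V_{-2}$ gives a model on $G'$ with the law of step 1, and does not change $P_x(D_1|V_{-1})$. So ID returns the true $A$. For $t\ge2$, the variables $D_t$ are a function of $D_{t-1}$ and the exogenous variables of slice $t$, and the intervention does not change this function. So $P_x(D_t|D_{t-1})=P(D_t|D_{t-1})=P(D_t|V_{t-1})$, and step 3 gives the true $M_t$. Step 4 is \eqref{eq:chain}.

\emph{Completeness.} In any model on $G'$, under $do(X=x)$, the variables $D_1$ are a function of $D_{-1}$ and the exogenous variables of slices $0$ and $1$. Therefore
\[
P_x(D_1,V_{-1})=P_x(D_1|D_{-1})\,P(V_{-1}).
\]
If $P(Y|do(X))$ is identifiable among time-invariant models, Lemma~\ref{lem:relay} with $Z=D_1\cup D_{-1}$ shows that the right side is identifiable in $G'$. So ID does not fail.
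\end{proof}

This proves Theorems 5 and 6 of \cite{bag}.

\subsection{DCNs with Dynamic Confounders}

Let $K$ consist of $X$ and all vertices joined to it by bidirected paths. As in \cite{bag}, we assume that $K$ has a last slice $b$. The number $b-t_x$ is the \emph{dynamic time span}. A bidirected component that contains two copies of one element of $V$ equals one of its own shifts, so it has no last slice. Thus each component of $K$ has at most $|V|$ vertices. In particular $K$ has a first slice $a$, and
\[
t_x-|V|<a\le t_x\le b<t_x+|V|.
\]

For $b<t_y$, Theorem 7(1) of \cite{bag} asserts that $P_x(D_{b+1}|V_{t_x-1})$ is identifiable whenever $P_x(Y)$ is, and the algorithm there begins by computing this matrix. The assertion can fail when $a<t_x$, as we show with parity models in the style of \cite{sp06}. The example serves only to explain the correction.

\begin{proposition}\label{prop:counter}
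There is a DCN of dynamic time span zero in which $P(Y_1|do(X_0))$ is identifiable and $P(D_1|V_{-1},do(X_0))$ is not. Hence Lemma 15 and Theorems 7(1) and 8 of \cite{bag} are false as stated.
\end{proposition}

\begin{proof}
Take the edges $X_t\to B_t\to Y_{t+1}$ and $X_t\leftrightarrow C_{t-1}\leftrightarrow B_t$, so that $D_1=\{Y_1\}$. The vertex $X_0$ has no parent and shares no exogenous variable with $B_0$ or $Y_1$. So $P(Y_1|do(X_0))=P(Y_1|X_0)$.

Let $U_t,U'_t$ be fair bits and let $\epsilon_t,\epsilon'_t$ be bits equal to $1$ with probability $1/4$, all independent. Working modulo 2, put $X_t=U_t$ and $Y_{t+1}=B_t+\epsilon'_t$ in both models, and
\begin{align*}
\text{model 1:}\quad & C_{t-1}=U_t+U'_t, && B_t=X_t+U'_t+\epsilon_t;\\
\text{model 2:}\quad & C_{t-1}=U'_t, && B_t=U'_t+\epsilon_t.
\end{align*}
In both, all the $X_t$ and $C_t$ are independent fair bits and $B_t=C_{t-1}+\epsilon_t$. So both produce the same positive, time-invariant Markov chain. Under $do(X_0=x)$ the event $Y_1=C_{-1}$ has probability $1/2$ in model 1 and $5/8$ in model 2, while the law of $V_{-1}$ is the same.
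\end{proof}

Figure~\ref{fig:dynamic} corrects the algorithm in two ways. First, it conditions on the slice before $K$. When $a=t_x$ and $b<t_y$, its matrices are exactly those of \cite{bag}.

Second, it adjusts the windows. The first window of \cite{bag} ends at $t_x+1$, so it need not contain $D_{b+1}$. Also, the first slice of any window may carry dependence from the discarded past. We therefore let $H_t$ be the subgraph on slices $a-1,\dots,\max(b,t)$, with $V_{a-1}$ merged into a single vertex that inherits the edges to $V_a$. The input is the joint law of the window. It can be computed from $T$ and $P(V_{a-1})$ if the observed process is Markov, as \cite{bag} supposes, but we do not need this assumption.

\begin{figure}[H]
\hrule\medskip
Function \textbf{cDCN-ID}, dynamic confounders (corrected)

INPUT: $G$, $X$, $Y$, and the observational law of slices $a-1,\dots,\max(b,t_y)$

OUTPUT: $P(Y|do(X))$ or FAIL
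\begin{enumerate}
\item let $r=\min(b+1,t_y)$, and run ID on $H_r$ for $A=P_x(D_r|V_{a-1})$;
\item for $r<t\le t_y$, run ID on $H_t$ for $M_t=P_x(D_t|D_{t-1})$;
\item return FAIL if a call fails, and otherwise $\sum_{D_{t_y}\setminus Y}M_{t_y}\cdots M_{r+1}\,A\,P(V_{a-1})$.
\end{enumerate}
\hrule
\caption{The algorithm for dynamic confounders.}\label{fig:dynamic}
\end{figure}

The one extra ingredient is the factorization of Tian and Pearl \cite{tp02}, which we prove in the form we need.

\begin{lemma}[Factorization]\label{lem:factor}
Let $H$ be a finite graph on $W$, and let $X\subseteq K\subseteq W$, with no bidirected edge leaving $K$. Let $Z\subseteq W\setminus X$, and let $E$ consist of $Z$ and the vertices with a directed path to $Z$ avoiding $X$. If $P(E\cap K|do(X))$ is identifiable in $H[K]$, then $P(Z|do(X))$ is identifiable in $H$.
\end{lemma}

\begin{proof}
For an assignment $w$ to $W$, let $Q[S](w)$ be the probability, over the exogenous variables, that $w$ satisfies the equations of all vertices of $S$. Thus $Q[S]$ is the law of $S$ when its outside parents are held fixed. In particular $Q[W]=P$ and $Q[E]=P_x(E)$, where $x=w_X$. Vertices inside and outside $K$ read disjoint exogenous variables, so
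\begin{equation}\label{eq:split}
Q[S]=Q[S\cap K]\;Q[S\setminus K].
\end{equation}
It suffices to show that $P$ determines both factors for $S=E$.

Number $W$ topologically and let $W_i$ be its first $i$ vertices, so that $Q[W_i]=P(w_1,\dots,w_i)$. For $i\in K$, equation \eqref{eq:split} gives $P(w_i|w_1,\dots,w_{i-1})=Q[W_i\cap K]/Q[W_{i-1}\cap K]$. These ratios multiply to $Q[K]$. So $P$ determines $Q[K]$, and also $Q[W\setminus K]=P/Q[K]$.

All parents of $E$ lie in $E\cup X$. Hence $Q[E\setminus K]$ is a marginal of $Q[W\setminus K]$. Holding $W\setminus K$ fixed gives a model on $H[K]$ with observational law $Q[K]>0$, in which the effect of $X$ on $E\cap K$ is $Q[E\cap K]$. By hypothesis this law determines this effect.
\end{proof}

\begin{theorem}[Soundness and completeness]\label{thm:dynamic}
If $X$ has finite dynamic time span, the algorithm of Figure~\ref{fig:dynamic} is sound, and the following are equivalent:
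\begin{enumerate}
\item[(i)] $P(Y|do(X))$ is identifiable;
\item[(ii)] $P(Y|do(X))$ is identifiable among time-invariant models;
\item[(iii)] $P(D\cap K|do(X))$ is identifiable in the finite graph $G[K]$;
\item[(iv)] the algorithm does not fail.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a model on $G$, bundle $V_{a-2}$ and the exogenous variables it reads into one new exogenous variable. Within the window only the merged vertex reads it, and by freshness it is independent of the remaining exogenous variables of the window. So the window is a model on $H_t$, with the true observational and interventional laws. Every matrix returned by ID is therefore correct, and by \eqref{eq:chain} so is the output. This proves soundness and (iv)$\Rightarrow$(i).

The implication (i)$\Rightarrow$(ii) is trivial, and (ii)$\Rightarrow$(iii) is Lemma~\ref{lem:relay}.

For (iii)$\Rightarrow$(iv), note that $H_t[K]=G[K]$ and that no bidirected edge of $H_t$ leaves $K$. Each call asks for $P_x(Z)$ with $Z\subseteq D\cup V_{a-1}$. A directed path from $K$ to $Z$ cannot go back to $V_{a-1}$, so it ends in $D$. If it avoids $X$, it also starts in $D$. Thus $E\cap K\subseteq D\cap K$ in Lemma~\ref{lem:factor}, whose hypothesis follows from (iii) by marginalization. So every call succeeds.
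\end{proof}

This proves Theorems 7 and 8 of \cite{bag} in corrected form, and Theorem 7 with its original matrices whenever $a=t_x$. The restriction $b<t_y$ made there is not needed.

In the traffic example, $K$ consists of the two flows on the day of the intervention, and $D\cap K$ is the flow on the unrestricted road. The graph $G[K]$ has no directed edge, so (iii) holds, and the effect on the delay of any later day is identifiable.

\section{Conclusions and Future Work}

Soundness of cDCN-ID comes down to the law of total probability. Completeness comes down to the fact that an outcome can keep an invertible noisy record of its ancestors, together with one factorization when confounders cross slices. As a by-product, identifiability at finite time span is decided by one call to ID on at most $|X|\,|V|$ vertices, and knowing that the mechanisms are time-invariant identifies no further effects.

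Infinite time spans are excluded in \cite{bag} and here. Lemma~\ref{lem:relay} still applies to them, but $K$ is then infinite. It would be interesting to know whether the lemma can shorten the argument of \cite{jks} in that setting.

\end{document}
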